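# The Cost of Nondegeneracy in Empirical Metastability: A Sharp Quantitative Morse Theorem in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metastability and generalization guarantees of Tzen, Liang and Raginsky (2018) for the Langevin algorithm depend on a lower bound $m$ for the Hessian at critical points. Since Morse functions are dense, one may hope to supply this bound by perturbing the risk slightly. We determine how well this can be done.

Let the perturbation have size $\delta$ in the $C^{2,1}$ norm, and put $\ell=\log_2\log_2 d$. We construct a risk on $\mathbb R^d$, with dimension-free smoothness constants, such that *every* such perturbation has a local minimum of curvature at most $\delta^{\ell-O(1)}$. Conversely, every risk has a perturbation that is strongly Morse with $m\ge d^{-O(1)}\delta^{\ell+14}$. The optimal exponent of $\delta$ is therefore $\log_2\log_2 d+O(1)$, whereas the quantitative Sard theorem gives an exponent of order $d$. For small $\delta$, the worst-case inverse temperature needed to make all local minima metastable is $\delta^{-3\ell+O(1)}$.

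## 1. Introduction and informal summary of results

A standard way to minimize a non-convex empirical risk $G:\mathbb R^d\to\mathbb R$ is the *Langevin algorithm*
$$W^{(k+1)}=W^{(k)}-\eta\nabla G(W^{(k)})+\sqrt{2\eta/\beta}\,\xi^{(k)},\tag{1.1}$$
with step size $\eta$, inverse temperature $\beta$, and independent standard Gaussian vectors $\xi^{(k)}$. Known bounds for its global convergence are exponential in general (Raginsky, Rakhlin and Telgarsky, 2017).

Tzen, Liang and Raginsky (2018) described its local behavior by two timescales. At a local minimum with Hessian at least $mI$, the *recurrence time* is of order $1/m$, up to a logarithm. The *escape time* is exponentially long once $\beta$ exceeds a polynomial in $d$ and $1/m$. Gao, Gürbüzbalaban and Zhu (2020) extended this picture to non-reversible dynamics.

To treat all local minima at once, Tzen, Liang and Raginsky assume that the population risk is *strongly Morse*, following Mei, Bai and Montanari (2018). A function $G$ is $(\varepsilon_0,m)$-strongly Morse if
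$$\|\nabla G(w)\|\le\varepsilon_0\quad\Longrightarrow\quad \min_i|\lambda_i(\nabla^2G(w))|\ge m .$$
Qualitatively this costs nothing, since generic linear or quadratic perturbations are Morse (see, e.g., Lerario, 2011). We ask for the quantitative cost. If we may add any regularizer that changes the smoothness constants by at most $\delta$, how large can we make $m$? If a fixed polynomial in $\delta/d$ were achievable, the hypothesis could be removed from the theory at polynomial cost.

The closest earlier result is the quantitative Morse theorem of Yomdin (2005), proved in detail by Loi and Phien (2012). It obtains nondegeneracy from a linear perturbation chosen by the quantitative Sard theorem (Yomdin, 1983). The underlying volume comparison sets $C^dm$, for the bad linear terms, against $\delta^d$, for the available ones. It gives an exponent of order $d$. In the approximately holomorphic setting, Donaldson (1996) obtained nearly linear dependence on $\delta$, with dimension-dependent constants. Work on perturbations in optimization, such as Du et al. (2017) and Cortild and Cartis (2026), concerns the running time of particular algorithms. We know of no earlier general bound that is polynomial in $d$, and of no obstruction that applies to arbitrary perturbations.

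We show that the answer is
$$m=\delta^{\,\log_2\log_2d+O(1)}\qquad(\delta\le 1/d).$$
No dimension-free exponent is possible. The obstruction is also dynamical: in our example, the Langevin algorithm leaves a nondegenerate local minimum quickly, even at superpolynomially large $\beta$. On the other hand, for fixed $\delta$ the cost is only polynomial in $d$, and some power of $d$ is necessary.

### 1.1 Method of analysis: an overview

Both bounds come from the fact that a quadratic form in $j$ variables has about $j^2$ coefficients.

For the example, we use about $j^2$ auxiliary coordinates to build many identical wells. Each well adds a different polynomial of degree two in the remaining $j$ coordinates. The Hessian of a perturbation varies by only $O(\delta)$ across the wells, so one well nearly cancels it. Inside that well we repeat the construction on a smaller scale. Each square root of the dimension gains a factor of almost $\delta$, and there is room for $\log_2\log_2d-O(1)$ square roots. Giving each scale its own coordinates goes back to Kupka (1965). Covering a ball of jets in a way that survives perturbation is the idea behind the blenders of Bonatti and Díaz (1996) and the parablenders of Berger (2016).

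For the converse, suppose that every nearly critical point has at most $j$ small Hessian eigenvalues. The nearly critical set then has local covering numbers exponential in $j$, regardless of $d$. After a random local perturbation, having $q$ much smaller eigenvalues is an event of codimension about $q^2/2$. The Lovász local lemma therefore lets us replace $j$ by roughly $\sqrt j$, and we iterate. Working in successive rounds on a sparser residual problem is in the spirit of Beck (1991). Our cutoff functions adapt the random decompositions of Linial and Saks (1993) and Gupta, Krauthgamer and Lee (2003).

### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathsf B(v,r)$ for an open ball, and $\mathsf B(r)=\mathsf B(0,r)$. Throughout, $\ell=\log_2\log_2d$. The letters $c,C,d_0$ denote positive absolute constants. The size of a perturbation is
$$\|g\|_*=\max\{\sup|g|,\ \sup\|\nabla g\|,\ \sup\|\nabla^2g\|,\ \operatorname{Lip}(\nabla^2g)\}.$$
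We fix a cutoff $\chi(w)\in[0,1]$ that is a smooth function of $\|w\|^2$, equals $1$ on $\mathsf B(1)$, and vanishes outside $\mathsf B(2)$. Its derivative bounds do not depend on the dimension.

## 2. Main results

Fix a sufficiently large absolute constant $L$. Call $F\in C^2(\mathbb R^d)$ *admissible* if:

**(A.1)** $\nabla F$ and $\nabla^2F$ are $L$-Lipschitz.

**(A.2)** $F(w)=\|w\|^2$ for $\|w\|\ge4$.

If $F$ is admissible and $\|g\|_*\le1$, then $F+g$ satisfies the boundedness, smoothness and dissipativity assumptions of Tzen, Liang and Raginsky with absolute constants.

### 2.1 Shallow minima that no perturbation removes

**Theorem 1.** *Let $d\ge d_0$.*

*(a) If $0<\delta\le e^{-\ell^6}$, there is an admissible $F$ such that every $G=F+g$ with $\|g\|_*\le\delta$ has a local minimum $\bar w$ with*
$$0<\lambda_{\min}(\nabla^2G(\bar w))\le\delta^{\ell-C}.$$

*(b) If $0<\delta\le d^{-5}$, there is an admissible $F$ such that every $G=F+g$ with $\|g\|_*\le\delta$ has a nondegenerate local minimum $\bar w$ with the following property. Whenever*
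$$0<\eta\le \frac1{L+1}\qquad\text{and}\qquad 1\le\beta\le(d^3\delta)^{-3(\ell-C)},$$
*the algorithm (1.1) started at $\bar w$ leaves $\mathsf B(\bar w,1)$ within $C\beta^{1/3}/\eta$ iterations, with probability at least $0.9$.*

The proof uses the bounds on $g$ only in $\mathsf B(2)$. Thus $g$ may be the sampling error of an empirical risk plus any data-dependent regularizer, provided their sum has size at most $\delta$ there.

For perturbations of constant size there is a separate obstruction, proved in Appendix B.

**Proposition 2.** *For $d\ge d_0$ there is an admissible $F$ such that every $F+g$ with $\|g\|_*\le c$ has a critical point with a Hessian eigenvalue of modulus at most $Cd^{-1/6}$.*

### 2.2 A matching Morse theorem

**Theorem 3.** *Let $d\ge4$ and $0<\delta\le1$. Suppose that $F\in C^2(\mathbb R^d)$ has a $1$-Lipschitz Hessian and that $\|\nabla F(w)\|\to\infty$ as $\|w\|\to\infty$. Then there is $g$ with $\|g\|_*\le\delta$ such that $F+g$ is $(m^2,m)$-strongly Morse, where*
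$$m=d^{-C}\delta^{\ell+14}.$$

Applying this to $F/L$ and $\delta/L$ gives the same conclusion for admissible $F$, with a larger $C$. Define
$$m_d(\delta)=\inf_{F\text{ admissible}}\ \sup_{\|g\|_*\le\delta}\ \min_{\nabla(F+g)(w)=0}\ \min_i|\lambda_i(\nabla^2(F+g)(w))| .$$

**Corollary 4.** *For $d\ge d_0$ and $0<\delta\le c$,*
$$d^{-C}\delta^{\ell+14}\le m_d(\delta)\le\min\{Cd^{-1/6},\ \delta^{\ell-C}\}.$$
*Hence $\log(1/m_d(\delta))\asymp\log d+\ell\log(1/\delta)$. For $\delta\le1/d$, we have $m_d(\delta)=\delta^{\ell+O(1)}$.*

*Proof.* Combine the three results. In the range $\delta>e^{-\ell^6}$ not covered by Theorem 1(a), use $Cd^{-1/6}\le e^{-\ell^7}\le\delta^\ell$. ∎

The temperature exponent in Theorem 1(b) is also sharp. This follows from a standard Lyapunov estimate, proved in Appendix C.

**Lemma 5.** *Let $\nabla G$ and $\nabla^2G$ be $L'$-Lipschitz, and let $\bar w$ be a local minimum with $\nabla^2G(\bar w)\succeq mI$. Put $\rho=m/(2L')$. If $\eta\le1/L'$ and $W^{(0)}\in\mathsf B(\bar w,\rho/2)$, then (1.1) leaves $\mathsf B(\bar w,\rho)$ within $T/\eta$ iterations with probability at most*
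$$(1+mT)\exp\Big(d-\frac{\beta m^3}{64L'^2}\Big).$$

After the perturbation of Theorem 3, every local minimum is therefore metastable up to time $T$ once $\beta\ge d^C\delta^{-3\ell-42}\log(2+T)$. For $\delta\le d^{-\ell}$, Theorem 1(b) shows that the exponent $3\ell+42$ cannot be replaced by $3\ell-C$.

**Remark.** The lower bounds are asymptotic, and our $d_0$ is very large. The examples in Theorem 1 depend on $\delta$. They limit guarantees that cover every local minimum, and we do not claim that a typical initialization reaches the shallow one. Theorem 3 is an existence statement and gives no efficient way to compute $g$.

## 3. Proof of Theorem 1

### 3.1 Preliminaries: a reduction lemma

Let $\mathcal P_j(a_1,a_2,a_3)$ be the class of $C^2$ functions on the unit ball of $\mathbb R^j$ with
$$\|\nabla g\|\le a_1,\qquad\|\nabla^2g\|\le a_2,\qquad\operatorname{Lip}(\nabla^2g)\le a_3.$$
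Write points of $\mathbb R^j$ as $(z,t)$, where $t$ is the last coordinate. A *$(\mu,\sigma)$-valley* of $G$ is a $C^1$ curve $w(t)=(z(t),t)$, $|t|<\mu$, in the unit ball, such that
$$\nabla_zG(w(t))=0,\qquad\nabla_z^2G(w(t))\succ0,\qquad\|z'(t)\|\le\sigma,$$
and such that $\phi=G\circ w$ satisfies $|\phi'|\le\mu^2/8$ and $|\phi''|\le\mu/8$. For $j=1$ the conditions on $z$ are void.

We say that $\Phi$ is *$(\mu,\sigma)$-flat for a class* if $\Phi+g$ has such a valley for every $g$ in the class.

**Lemma 6.** *Let $\theta\le1/64$, $a_1\le\theta^2/2$ and $a_3\le a_2\le\theta/2$. Suppose that one of the following holds:*

- *(linear step) $(8\theta)^{-p}\ge(3/a_3)^j$ and $a_2'=2a_2/\theta$;*
- *(quadratic step) $(8\theta)^{-p}\ge(3/a_3)^{2j^2}$ and $a_2'=5a_3/\theta$.*

*Let $\Phi\in C^\infty(\mathbb R^j)$ be $(\mu,\sigma)$-flat for $\mathcal P_j(3a_2/\theta^2,a_2',3a_3)$, with $\sigma\le1$. Then some $\Phi^+\in C^\infty(\mathbb R^{p+j})$ is $(\theta\mu,\sigma+3a_2/\theta)$-flat for $\mathcal P_{p+j}(a_1,a_2,a_3)$ and satisfies $\|\Phi^+\|_*\le\|\Phi\|_*+C$.*

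*Proof.* **Construction.** List the polynomials
$$Q_v(x)=\langle\zeta_v,x\rangle+\tfrac12\langle x,A_vx\rangle,\qquad v=1,2,\dots,$$
obtained as follows. The vector ranges over an $a_2$-net of the closed ball of radius $a_1$. In a linear step the matrix is zero. In a quadratic step it ranges independently over an $a_3$-net of the symmetric matrices of norm at most $2a_2$.

By the volume bound for nets, the list has at most $(8\theta)^{-p}$ members. A maximal $4\theta$-separated subset of $\mathsf B(1/2)\subset\mathbb R^p$ has at least that many points, so we can assign a different one, $y_v$, to each $v$. Set
$$\Phi^+(y,x)=\theta^3\Phi(x/\theta)+\sum_v\chi\Big(\frac{y-y_v}\theta\Big)\chi\Big(\frac x\theta\Big)\Big[\frac\theta2\|y-y_v\|^2+Q_v(x)\Big].$$
The supports of the summands have disjoint interiors. Each summand is $\theta^3$ times a function of $((y-y_v)/\theta,x/\theta)$ whose derivatives up to order three are bounded by $C$. This gives the bound on $\|\Phi^+\|_*$.

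**Eliminating $y$.** Fix $g\in\mathcal P_{p+j}(a_1,a_2,a_3)$ and $\|x\|<\theta$. On $\|y-y_v\|\le\theta$, the function
$$y\mapsto\tfrac\theta2\|y-y_v\|^2+g(y,x)$$
is $(\theta/2)$-strongly convex. Its outward derivative on the boundary is at least $\theta^2-a_1>0$. It therefore has a unique interior minimizer $Y_v(x)$. Denote the minimum value by $g_v(x)$.

By the implicit function theorem, $Y_v$ is $C^1$ and $\|Y_v'\|\le2a_2/\theta\le1$. Also $\nabla g_v(x)=\nabla_xg(Y_v(x),x)$, so
$$\|\nabla g_v(x)-\nabla_xg(0)\|\le a_2.\tag{3.1}$$
The Hessian of $g_v$ is a Schur complement. For a unit vector $u$,
$$\langle u,\nabla^2g_v(x)u\rangle=\min_{\|z\|\le1}\Big\{\theta\|z\|^2+\big\langle(z,u),\nabla^2g(Y_v(x),x)(z,u)\big\rangle\Big\},$$
because the unconstrained minimizer $z=Y_v'(x)u$ has norm at most one. The right side is $2$-Lipschitz in the matrix $\nabla^2g$ and vanishes when that matrix is zero. Consequently,
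$$\|\nabla^2g_v\|\le2a_2,\qquad\|\nabla^2g_v(x)-\nabla^2g_1(0)\|\le4a_3,\qquad\operatorname{Lip}(\nabla^2g_v)\le3a_3.\tag{3.2}$$

**Choosing a well.** Choose $v$ with $\|\zeta_v+\nabla_xg(0)\|\le a_2$. In a quadratic step, also require $\|A_v+\nabla^2g_1(0)\|\le a_3$. By (3.1) and (3.2),
$$\tilde g(x):=\theta^{-3}(g_v+Q_v)(\theta x)\quad\text{belongs to}\quad\mathcal P_j(3a_2/\theta^2,a_2',3a_3).$$
Minimizing $\Phi^++g$ over $y$ in this well leaves $\theta^3(\Phi+\tilde g)(x/\theta)$.

Let $\tilde w$ be a $(\mu,\sigma)$-valley of $\Phi+\tilde g$, and put $x(t)=\theta\tilde w(t/\theta)$. Then $(Y_v(x(t)),x(t))$ is the required valley. Its transverse Hessian is positive definite because the $y$-block and its Schur complement are. The bounds on $\phi'$ and $\phi''$ follow by scaling. The slope increases by at most $\sqrt2\|Y_v'\|\le3a_2/\theta$. ∎

### 3.2 A valley that survives every perturbation

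Linear steps use few coordinates, but each enlarges the rescaled Hessian of the perturbation. A quadratic step makes that Hessian small again, at the price of squaring the dimension. We therefore use quadratic steps as rarely as possible.

**Proposition 7.** *Let $d\ge d_0$, $0<\kappa\le e^{-\ell^6/2}$ and $\kappa\le\gamma\le1$. There are $0<\mu\le\kappa^{\ell-C}$ and $\Phi\in C^\infty(\mathbb R^d)$, with $\|\Phi\|_*\le\ell^4$, such that $\Phi$ is $(\mu,\gamma)$-flat for $\mathcal P_d(\gamma\kappa,\gamma\kappa,\gamma\kappa)$.*

*Proof.* Let $r=\lfloor\ell\rfloor-C_0$, where the integer $C_0$ is fixed below. For $0\le i\le r$, put
$$n_i=(i+7)^2,\qquad\theta_i=\kappa^{1/n_i}.$$
Since $n_i/n_{i-1}\le4/3$, we have $\theta_i^{4/3}\le\theta_{i-1}\le\theta_i$.

**The schedule.** From the outside inward, there are rounds $i=r,\dots,1$. Round $i$ has $n_i-8$ steps, all with $\theta=\theta_i$. Its last step is quadratic and the others are linear. The total number $S$ of steps is $O(\ell^3)$. For large $d$, the assumption on $\kappa$ gives $5^S\le1/\theta_r$.

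Number all steps $s=0,\dots,S-1$. If step $s$ is the $u$th step of round $i$, where $u\ge1$, give it the parameters
$$a_1=\theta_i^3,\qquad a_2=5^s\gamma\kappa\,\theta_i^{-u},\qquad a_3=5^s\gamma\kappa.$$
Since $u\le n_i-8$, we have $a_2\le\gamma\theta_i^7$. The size conditions of Lemma 6 therefore hold.

The inner class of each step is contained in the class of the next step. For the first parameter, $3a_2/\theta_i^2\le\theta_i^4\le\theta_{i-1}^3\le\theta_i^3$. For the second, use $2a_2/\theta_i\le5a_2/\theta_i$ after a linear step, and $5a_3/\theta_i\le5a_3/\theta_{i-1}$ after a quadratic step. For the third, use $3a_3\le5a_3$.

The innermost class has its first two parameters below $1/8$. In dimension one, the zero function is $(1,0)$-flat for it. Starting there, apply Lemma 6 outward $S$ times. The outermost class contains all functions with the three bounds $\gamma\kappa$. The resulting $\Phi$ has norm at most $CS\le\ell^4$, slope at most $3S\gamma\theta_r^6\le\gamma$, and
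$$\mu=\prod_{i=1}^r\theta_i^{n_i-8}=\kappa^{\,r-8\sum_{i=1}^r1/n_i}\le\kappa^{r-2}.$$

**The dimension.** In round $i$,
$$3/a_3\le3\kappa^{-2}=3\theta_i^{-2n_i}\le(8\theta_i)^{-5n_i}.$$
So $p=5n_ij$ suffices for a linear step, and $p=10n_ij^2$ for a quadratic step. Let $D_i$ be the dimension after building rounds $1,\dots,i$. Then $D_0=1$ and $D_i\le(11n_i)^{n_i}D_{i-1}^2$. Hence
$$\log_2D_r\le2^r\sum_{i\ge1}2^{-i}n_i\log_2(11n_i)\le2^{r+C_0}\le\log_2d,$$
where $C_0$ is chosen to make the middle inequality true. Increasing $p$ in the outermost step makes the dimension exactly $d$. ∎

### 3.3 The shallow minimum

Take $\Phi$ and $\mu$ from Proposition 7. Put $\alpha=\gamma/\ell^4$ and $\psi(t)=\mu t^2/2-|t|^3/3$, and define
$$F(w)=\chi(w/2)\big[\alpha\Phi(w)+\psi(w_d)\big]+\big(1-\chi(w/2)\big)\|w\|^2.$$
This function is admissible. Suppose that
$$\|g\|_*\le\delta\le\alpha\gamma\kappa.\tag{3.3}$$
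Then $\Phi+g/\alpha$ has a $(\mu,\gamma)$-valley $w(t)$. Since $\alpha\le1$, it is also a valley of $\alpha\Phi+g$. Let $\phi=(\alpha\Phi+g)\circ w$.

We have $\psi'(\pm\mu/4)=\pm3\mu^2/16$, and $\mu/2\le\psi''\le\mu$ on $[-\mu/4,\mu/4]$. So $\phi+\psi$ has a critical point $\bar t$ in this interval, with second derivative $\lambda\in(0,2\mu]$.

The point $\bar w=w(\bar t)$ is critical for $G=F+g$. Its Hessian $H$ has a positive definite transverse block with Schur complement $\lambda$. Therefore
$$H\succ0,\qquad Hw'(\bar t)=\lambda e_d,\qquad\lambda_{\min}(H)\le2\mu.\tag{3.4}$$

For part (a), take $\gamma=1$ and $\kappa=\ell^4\delta$. Then (3.3) holds and $\kappa\le\delta^{1-1/\ell}\le e^{-\ell^6/2}$. Thus $2\mu\le\delta^{\ell-C}$ for a suitable $C$. ∎

### 3.4 Completing the proof: fast escape

For part (b), take $\kappa=d^3\delta$ and $\gamma=c_*/d$, where the absolute constant $c_*$ is fixed below. For large $d$, the hypotheses of Proposition 7 and (3.3) hold. Put $s=\beta^{-1/3}$. Since $\kappa\le\gamma$, the upper bound on $\beta$, with a suitable $C$, gives $\mu\le\gamma s$.

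**The drift near $\bar w$.** Let $u=w'(\bar t)/\|w'(\bar t)\|$, $\Pi=I-uu^\top$ and $H_\perp=\Pi H\Pi$. Then $\|u-e_d\|\le\gamma$, and (3.4) gives $\|H-H_\perp\|\le4\mu$. The Hessian of $\alpha\Phi+g$ is $2\gamma$-Lipschitz, and
$$\big|\psi'(\bar t+t)-\psi'(\bar t)-\psi''(\bar t)t+t|t|\big|\le\mu|t|.$$
It follows that, for $\|v\|\le1$,
$$\big\|\nabla G(\bar w+v)-H_\perp v+\langle u,v\rangle|\langle u,v\rangle|u\big\|\le C(\gamma\|v\|^2+\mu\|v\|).$$

Set $V_k=(W^{(k)}-\bar w)/s$, $X_k=\langle u,V_k\rangle$ and $h=\eta s$. As long as $\|V_k\|\le1/s$,
$$V_{k+1}=(I-\eta H_\perp)V_k+hX_k|X_k|u+hE_k+\sqrt{2h}\,\xi^{(k)},\qquad\|E_k\|\le C\gamma(1+\|V_k\|^2).\tag{3.5}$$
Define $O_0=0$ and $O_{k+1}=(I-\eta H_\perp)O_k+\sqrt{2h}\,\Pi\xi^{(k)}$, and put
$$N_k=\sqrt{2h}\sum_{i<k}\langle u,\xi^{(i)}\rangle,\qquad\Delta_k=h\sum_{i<k}\|E_i\|.$$
Since $\|I-\eta H_\perp\|\le1$, we have $\|\Pi V_k\|\le\|O_k\|+\Delta_k$.

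**Three likely events.** Let $n=\lceil1/h\rceil$, so that $1\le nh\le2$. Let $R=100$, and let $k_0$ be the first $k$ with $|X_k|\ge R$. For a large absolute integer $J$ and a suitable $A=C\sqrt d$, each of the following has probability at least $0.97$:

1. $|N_{(i+1)n}-N_{in}|>3R^2$ for some $0\le i<J$.
2. $\|O_k\|\le A$ for all $k\le(J+1)n$.
3. If $k_0<\infty$, then $|N_k-N_{k_0}|\le R/4$ for $k_0\le k\le k_0+n$.

The first holds because these increments are independent Gaussians of variance at least two. The second follows by optional stopping, since $\|O_k\|^2-2hdk$ is a supermartingale. The third is Kolmogorov's inequality.

Now choose $c_*$ so small that
$$\|\Pi V_k\|\le A+1+|X_k|\quad\Longrightarrow\quad\|E_k\|\le\frac{1+X_k^2}{4JR^2}.\tag{3.6}$$
Assume that all three events occur. Suppose, for a contradiction, that $\|V_k\|\le1/s$ for all $k\le(J+1)n$.

**Before $k_0$.** Induction using (3.6) gives $\Delta_k\le kh/(2J)\le1$ for $k\le\min\{k_0,Jn\}$. If $k_0>Jn$, then (3.5) bounds every increment in event 1 by $2R+2R^2+1<3R^2$. Hence $k_0\le Jn$.

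**After $k_0$.** We treat $X_{k_0}\ge R$; the other sign is symmetric. Put $Z_k=X_k-(N_k-N_{k_0})$. We claim that $Z_k\ge R$ and $\Delta_k\le1+Z_k/2$ for $k_0\le k\le k_0+n$.

This holds at $k_0$. If it holds at $k$, then $\frac34Z_k\le X_k\le\frac54Z_k$, and (3.6) gives $\|E_k\|\le Z_k^2/16$. Therefore
$$Z_{k+1}\ge Z_k+\tfrac h2Z_k^2,\qquad\Delta_{k+1}-\Delta_k\le\tfrac18(Z_{k+1}-Z_k),$$
which proves the claim.

Since $hZ_k\le4\eta/3\le2$, the first inequality gives $1/Z_{k+1}\le1/Z_k-h/4$. After $n$ steps, $1/Z_{k_0+n}\le1/R-1/4<0$, a contradiction. Thus, with probability at least $0.9$, the algorithm leaves $\mathsf B(\bar w,1)$ within $(J+1)n\le C\beta^{1/3}/\eta$ iterations. ∎

## 4. Proof of Theorem 3

### 4.1 Preliminaries

We use the local lemma of Erdős and Lovász in the following form (Alon and Spencer, 2016, Corollary 5.1.2). Suppose that each of finitely many events has probability at most $1/(eN)$ and is jointly independent of all but at most $N-1$ of the others. Then with positive probability none occurs.

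We also need cutoffs whose cost is only polylogarithmic in the number of nearby points. They are constructed in Appendix A.

**Lemma 8.** *Let $P\subset\mathbb R^d$ be finite, with at most $N$ points in any closed ball of radius $1/50$, where $N\ge3$. There are $C^3$ functions $\chi_p:\mathbb R^d\to[0,1]$, $p\in P$, vanishing outside $\mathsf B(p,1/100)$, such that:*

1. *$\sum_p\|\nabla^i\chi_p(w)\|\le(C\log N)^{11}$ for all $w$ and $0\le i\le3$;*
2. *for each $x\in P$, some $\chi_p$ equals $1$ on $\mathsf B(x,(C\log N)^{-3})$.*

The *soft space* of a symmetric matrix is the span of its eigenvectors with eigenvalues in $[-1,1]$.

**Lemma 9.** *Let $H$ be symmetric with soft space $V$, where $\dim V\le j$. Let $A$ be a random symmetric operator on $V$, extended by zero. In an orthonormal basis of $V$, let its entries on and above the diagonal be independent and uniform on $[-\nu,\nu]$, where $\nu\le1/(8j)$. If $B$ is symmetric, $\|B-H\|\le1/8$ and $t\le1/4$, then*
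$$\mathbf P\big[B+A\text{ has at least }q\text{ eigenvalues in }[-t,t]\big]\le2^j(4j^2t/\nu)^{q(q+1)/2}.$$

*Proof.* Extend the basis of $V$ to an orthonormal basis of $\mathbb R^d$. Let $\Pi$ project onto $V$, and put $M=B+A$, so that $\|M-H\|\le1/4$.

On the event in question there is a $q$-dimensional space $E$ on which $\|Mu\|\le t\|u\|$. For $u\in E$,
$$\|u-\Pi u\|\le\|Hu\|\le\|u\|/2,$$
so $\|u\|\le2\|\Pi u\|$. In a basis matrix of $\Pi E$, choose a set $I$ of $q$ rows whose minor has the largest modulus. By Cramer's rule, $E$ has a basis matrix $X$ whose rows in $I$ form the identity and for which all entries of $\Pi X$ lie in $[-1,1]$. Thus
$$X_I=\mathrm{Id},\qquad\|X\|\le2j,\qquad\|MX\|\le2jt.\tag{4.1}$$

Fix $I$ and all entries of $A$ outside $I\times I$. Suppose that two values of the remaining block give matrices $M,M'$ that satisfy (4.1) with $X,X'$. Then
$$M_{II}-M'_{II}=X'^\top(M-M')X=X'^\top MX-(M'X')^\top X$$
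has norm at most $8j^2t$. So (4.1) confines each of the $q(q+1)/2$ independent entries of the block to an interval of that length. Sum over the at most $2^j$ choices of $I$. ∎

### 4.2 Reducing the number of small eigenvalues

Say that $G$ has *corank at most $j$ at scale $h$* if, wherever $\|\nabla G\|\le h^2$, at most $j$ eigenvalues of $\nabla^2G$ lie in $[-h,h]$.

**Proposition 10.** *There is an absolute constant $C_1$ with the following property. Let $j\ge2$ and $q\ge1$ be integers, and let $0<\delta\le1$. Suppose that $G$ has a $2$-Lipschitz Hessian, that $\|\nabla G\|\to\infty$ at infinity, and that $G$ has corank at most $j$ at scale $1$. Then there is $g$ with $\|g\|_*\le\delta/j$ such that $G+g$ has corank at most $q-1$ at scale*
$$\tau=\omega^{1+2j/q^2},\qquad\text{where }\omega=\delta j^{-C_1}.$$

*Proof.* Put $\varepsilon=j^{-C_2}$ and $\nu=\delta j^{-C_3}$. We choose $C_2$, $C_3$ and $C_1$ large, in this order. Since $j\ge2$, powers of $j$ absorb absolute constants.

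Let $K=\{\|\nabla G\|\le\varepsilon\}$, a compact set. For $p\in K$, let $H_p=\nabla^2G(p)$, let $V_p$ be its soft space, and let $\Pi_p$ project onto $V_p$. Put $\Pi_p^\perp=I-\Pi_p$ and $k_p=\dim V_p\le j$.

**A local packing bound.** Let $\tilde G=G+\tilde g$ with $\|\tilde g\|_*\le1/20$. On $\mathsf B(p,1/10)$ we have $\|\nabla^2\tilde G-H_p\|\le1/4$. For $w,w'$ in this ball,
$$\|\Pi_p^\perp(\nabla\tilde G(w)-\nabla\tilde G(w'))\|\ge\|\Pi_p^\perp(w-w')\|-\tfrac14\|w-w'\|.$$
Hence
$$\|w-w'\|\le2\|\Pi_p(w-w')\|+2\|\Pi_p^\perp(\nabla\tilde G(w)-\nabla\tilde G(w'))\|.$$
For $0<s\le1/2$, consider an $8s$-separated subset of
$$\{w\in\mathsf B(p,1/10):\|\Pi_p^\perp\nabla\tilde G(w)\|\le s\}.$$
Its projection to $V_p$ is $2s$-separated, so its cardinality is at most
$$(1+0.1/s)^{k_p}\le s^{-k_p}.\tag{4.2}$$

**The random perturbation.** Let $P$ be a maximal $8\varepsilon$-separated subset of $K$. By (4.2), each $\mathsf B(p,1/10)$ with $p\in P$ contains at most $N=\varepsilon^{-j}$ points of $P$. Take the cutoffs from Lemma 8. For large $C_2$ we have $8\varepsilon<(C\log N)^{-3}$. Thus every point of $K$ has a neighborhood on which some $\chi_p$ equals $1$.

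Independently for each $p$, draw $A_p$ on $V_p$ as in Lemma 9. Also draw an independent $\zeta_p\in V_p$ with independent coordinates uniform on $[-\nu,\nu]$. Define
$$Q_p(w)=\langle\zeta_p,w-p\rangle+\tfrac12\langle w-p,A_p(w-p)\rangle,\qquad g=\sum_{p\in P}\chi_pQ_p.$$
For large $C_3$, this sum and all its subsums have norm at most
$$Cj\nu(C\log N)^{11}\le\delta\varepsilon/20\le\delta/j.$$

Call $w$ *bad* if $\|\nabla(G+g)(w)\|\le\tau^2$ and the Hessian of $G+g$ at $w$ has at least $q$ eigenvalues in $[-\tau,\tau]$. Every bad point lies in $K$, because $\tau^2+\varepsilon/20\le\varepsilon$.

Let $\mathcal B_p$ be the event that the interior of $\{\chi_p=1\}$ contains a bad point. It suffices to avoid all these events. The event $\mathcal B_p$ involves only variables indexed within distance $1/50$ of $p$. It therefore shares variables with at most $N-1$ other events.

**The probability of $\mathcal B_p$.** Condition on all variables except $(\zeta_p,A_p)$, and put $G_p=G+g-\chi_pQ_p$. In the interior of $\{\chi_p=1\}$ we have $G+g=G_p+Q_p$. Since $\nabla Q_p\in V_p$, every bad point there belongs to
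$$\{w\in\mathsf B(p,1/100):\|\Pi_p^\perp\nabla G_p(w)\|\le\tau\}.$$
This set does not depend on $(\zeta_p,A_p)$. By (4.2), it has an $8\tau$-net of at most $\tau^{-k_p}$ points.

On this ball, $G_p+Q_p$ has a $3$-Lipschitz Hessian, and $\|\Pi_p\nabla^2(G_p+Q_p)\|\le2$. So if $\mathcal B_p$ occurs, some net point $x$ satisfies both of the following:

- $\|\Pi_p\nabla G_p(x)+A_p(x-p)+\zeta_p\|\le17\tau$;
- $\nabla^2G_p(x)+A_p$ has at least $q$ eigenvalues in $[-25\tau,25\tau]$.

Given $A_p$, the first has probability at most $(17\tau/\nu)^{k_p}$. Lemma 9 applies to the second, since $\|\nabla^2G_p(x)-H_p\|\le1/50+1/20$. Summing over the net gives
$$\mathbf P[\mathcal B_p]\le(34/\nu)^j\,(100j^2\tau/\nu)^{q(q+1)/2}.$$
Choose $C_1$ so that $\omega\le\nu/(100j^2)$ and $\omega\le\nu\varepsilon/(34e)$. Then
$$eN\,\mathbf P[\mathcal B_p]\le\omega^{-j}(\tau/\omega)^{q^2/2}=1.$$
The local lemma gives a choice of $g$ with no bad point. ∎

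### 4.3 Completing the proof

Proposition 10 applies at any scale $h\le1$. Apply it to $h^{-3}G(hw)$ and replace the resulting perturbation by $h^3g(w/h)$. This does not increase its norm, and the new scale is $h\tau$.

Put $j_i=2^{2^i+i}$ and $r=\lceil\ell\rceil$. Since $j_r\ge d$, the function $F$ has corank at most $j_r$ at scale $1$. For $i=r,\dots,1$, apply the proposition with $j=j_i$ and $q=j_{i-1}$. The exponent in this round is
$$1+2j_i/j_{i-1}^2=1+2^{3-i}.$$
Finally, apply it with $j=j_0=2$ and $q=1$, where the exponent is $5$.

The perturbations have total norm at most $\delta\sum_i1/j_i\le\delta$. In particular, all intermediate Hessians are $2$-Lipschitz. The exponents are each at most $5$, and their sum is at most $r+13\le\ell+14$. Moreover, $\prod_{i=0}^rj_i\le d^8$. The final function thus has corank zero at a scale of at least $d^{-40C_1}\delta^{\ell+14}$, which proves the theorem. ∎

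## Appendix A. Proof of Lemma 8

Rescale so that the radii $1/100$ and $1/50$ become $1$ and $2$. Let $k=\lceil\log_2N\rceil$. Let $Y_p=\min\{N,1/U_p\}$, where the $U_p$ are independent and uniform on $(0,1)$. Define
$$a_p(w)=(1-\|w-p\|^2)_+^{2k+4},\qquad u_p=Y_pa_p,\qquad S=1+\sum_pu_p.$$

**Choosing the weights.** Fix $x\in P$, and put $t=\max\{1,\sum_pa_p(x)/(4k)\}$. If $t=1$, then $u_x(x)\ge t$. Otherwise, use $\mathbf P[u_p(x)\ge t]\ge a_p(x)/t-1/N$ for the at most $N$ nonzero terms. In either case,
$$\mathbf P[\max_pu_p(x)<t]\le e^{1-4k}.$$
The sum $S'=\sum_p\min\{1,u_p(x)/t\}$ has independent terms in $[0,1]$. Its mean is at most $4k(1+\log N)\le8k^2$. Thus $\mathbf Ee^{S'}\le e^{16k^2}$, and
$$\mathbf P[S'>20k^2]\le e^{-4k^2}.$$
The union of these two events has probability at most $1/(eN)$. It involves only weights indexed within distance one of $x$. By the local lemma, we can fix weights that avoid these events for all $x\in P$. With $D=21k^2$, we then have
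$$S(x)\le(1+S')\max_pu_p(x)\le D\max_pu_p(x)\qquad(x\in P).\tag{A.1}$$

**Derivative bounds.** For $1\le i\le3$,
$$\|\nabla^iu_p\|\le(Ck)^iY_p(1-\|w-p\|^2)_+^{2k+4-i}\le(Ck)^i(8u_p+1/N).$$
The second inequality follows by considering whether $1-\|w-p\|^2$ is at least $1/2$. Summing gives $\|\nabla^iS\|\le(Ck)^iS$, and hence $\|\nabla^i(u_p/S)\|\le(Ck)^i$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$. Put $\chi_p=\vartheta(Du_p/S)$. At any point, all but at most $4D$ of these functions vanish in a neighborhood. Each has $i$th derivative at most $(CDk)^i$. This proves the first assertion.

The functions $Du_p/S$ are $Ck^3$-Lipschitz. Together with (A.1) above, this proves the second. ∎

## Appendix B. Proof of Proposition 2

This is a quantitative form of the Lusternik–Schnirelmann argument. Let $k=\lfloor\sqrt d\rfloor$. Write $w=(X,z)$, where $X$ is a symmetric $k\times k$ matrix with the Frobenius norm. Set
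$$F_0=\|X^2-X\|_{\rm F}^2+(\|X\|_{\rm F}^2-1)^2+\|z\|^2,\qquad F=\chi(w/2)F_0+(1-\chi(w/2))\|w\|^2.$$
The Frobenius norm is submultiplicative, so $F$ is admissible. Its zero set consists of the rank-one orthogonal projections, with $z=0$. This is a copy of $\mathbb{RP}^{k-1}$.

We have $F\ge1$ outside $\mathsf B(2)$. If $F\le5c$, the eigenvalue vector of $X$ is within $O(\sqrt c)$ of a zero-one vector, and its norm is $1+O(\sqrt c)$. For small $c$, that vector has exactly one nonzero entry. The top eigenprojection of $X$ therefore retracts $\{F\le5c\}$ onto $\mathbb{RP}^{k-1}$.

Let $G=F+g$ and $L'=L+1$. Suppose that all Hessian eigenvalues at critical points of $G$ have modulus at least $m>0$. By mollifying and halving $m$, we may assume that $G$ is smooth and $|G-F|\le2c$.

Within distance $m/L'$ of a critical point $p$, we have $\|\nabla G(w)\|\ge m\|w-p\|/2$. Along any gradient trajectory joining two critical points, $G$ therefore drops by at least $\Delta=m^3/(4L'^2)$. Choose regular values $a_0<\dots<a_J$ with gaps smaller than $\Delta$, such that $a_0<-2c$, $2c<a_J<3c$ and $J\le C/m^3$.

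We use the following fact from Morse theory (Milnor, 1965, §§3–4). Let $a<b$ be regular values of a Morse function with compact sublevel sets. Suppose that no gradient trajectory joins two critical points with values in $(a,b)$. Then the sublevel set at $b$ is obtained, up to homotopy, by attaching disjoint cells directly to the sublevel set at $a$.

A cohomology class of positive degree vanishes on the disjoint union of the open cells. By the relative cup product and induction, every product of $i$ such classes vanishes on $\{G\le a_i\}$.

However, $\{G\le a_J\}$ contains $\mathbb{RP}^{k-1}$ and retracts onto it. It thus carries a mod-two class of degree one whose $(k-1)$st power is nonzero. Hence $k\le J\le C/m^3$, and $m\le Cd^{-1/6}$. ∎

## Appendix C. Proof of Lemma 5

Put $Y_k=W^{(k)}-\bar w$, $h=\eta m/2\le1/2$ and $a=\beta m/8$. On $\mathsf B(\bar w,\rho)$ the Hessian lies between $(m/2)I$ and $L'I$. A gradient step therefore contracts the distance to $\bar w$ by a factor $1-h$.

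As long as $\|Y_k\|<\rho$, the Gaussian integral and convexity give
$$\mathbf E[e^{a\|Y_{k+1}\|^2}\mid Y_k]\le(1-h)^{-d/2}e^{(1-h)a\|Y_k\|^2}\le e^{hd+(1-h)a\|Y_k\|^2}\le he^d+e^{a\|Y_k\|^2}.$$
Stop at the first exit and apply Markov's inequality. The probability of exit within $T/\eta$ iterations is at most
$$e^{-a\rho^2}\big(e^{a\rho^2/4}+\tfrac12mTe^d\big).$$
Since $a\rho^2=\beta m^3/(32L'^2)$, the lemma follows. ∎
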